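# The Price of Partial Feedback in Online Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant factor, the optimal loss of online boosting for every convex weak learning condition and every finite feedback model. The answer is a one-round formula, in which feedback is measured by its mutual information with the vote of a single weak hypothesis. A booster making polynomially many calls attains the formula, and doing substantially better takes exponentially many calls. For bandit feedback with $k$ labels, the formula yields sharp thresholds. Under the minimal multiclass weak learning condition, the number of mistakes is bounded when the edge exceeds $(k-2)/(3k-2)$ and grows as $\sqrt T$ otherwise. When several labels can be correct, there is a second threshold, equal to $1/9$ for all $k\ge3$ except $4$ and $5$. Below it, bandit boosting has positive asymptotic error, although full information boosting makes a bounded number of mistakes.

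## 1. INTRODUCTION

A learner that recommends an item usually finds out only whether that item was a good choice. We ask which weak learning conditions can be boosted from such feedback, and at what cost.

With full information, Mukherjee and Schapire (2013) identified the minimal multiclass condition: some weighted vote of weak hypotheses is correct with margin $\gamma$. Bressan et al. (2024) studied which cost-sensitive guarantees are boostable. Online boosting was developed by Chen et al. (2012), Beygelzimer et al. (2015) and Jung et al. (2017), and was first adapted to bandit feedback by Chen et al. (2014).

The closest work is that of Zhang, Jung and Tewari (2018). Under a stronger condition, an edge over uniform guessing, they match the full information asymptotic error at the cost of a $\sqrt T$ term. Raman et al. (2019) reach a similar conclusion for multilabel ranking, using feedback on at least two labels per round. Beygelzimer et al. (2019) point out that known bandit boosters give only $\sqrt T$ mistakes under a margin condition. They prove a lower bound for linear classification algorithms that ignore their mistake rounds. There is no statistical obstruction to a bounded number of mistakes, but the general reduction that achieves it runs exponentially many copies of a full information learner (Filmus et al., 2024).

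Our main result (Theorems 3.1 and 3.2) gives the optimal loss of boosting for every convex condition, loss and finite feedback model. It has three consequences for bandit feedback.

1. With one correct label, the optimal rate is $1$, $\sqrt T$ or $T$, and a convex separation test decides which (Theorem 4.1).
2. The minimal condition has the critical edge $(k-2)/(3k-2)$. We give the optimal mistake bound on both sides of it, tight in all parameters at once (Theorem 4.2).
3. With several correct labels, bandit feedback can change the asymptotic error itself. The rate passes from $T$ to $T^{2/3}$ to $1$ as the edge grows, and we locate both transitions for every $k$ (Theorem 4.3).

The formula is a relative of the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2021). The upper bound adapts exploration by optimisation (Lattimore and Szepesvári, 2020; Lattimore and György, 2021). The main new step is the converse. Hiding useful hypotheses among random ones is a known device (Karbasi and Larsen, 2024; Okoroafor, 2026). We build a committee that satisfies any given condition exactly, and show that it stays hidden until the feedback is informative about one of its members individually.

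## 2. PRELIMINARIES

We write $[k]=\{1,\dots,k\}$ and $\Delta_k$ for the distributions on $[k]$, and assume $k,T\ge2$. Logarithms are natural, and functions act on vectors coordinatewise. The distribution $u^y_\gamma$ puts $\frac{1-\gamma}k+\gamma$ on $y$ and $\frac{1-\gamma}k$ on every other label.

### 2.1 Problem Setting

A *boosting problem* consists of:

- finite sets of outcomes $y$, actions $a$ and signals $\sigma$;
- a loss $\ell(a,y)\in[0,1]$ and a signal distribution $\Phi(\sigma\mid a,y)$;
- a nonempty closed convex set $K_y\subseteq\Delta_k$ for each outcome. These sets form the *weak learning condition*.

The adversary first fixes a finite class $\mathcal H$ of maps $\mathcal X\to[k]$, with repetitions allowed, and a distribution $Q$ on $\mathcal H$, called the *committee*. Let $q(x)$ be the law of $h(x)$ for $h\sim Q$.

In round $t=1,\dots,T$, the adversary chooses $(x_t,y_t)$ with $q(x_t)\in K_{y_t}$, possibly depending on the past. The booster sees $x_t$, plays $a_t$, and observes $\sigma_t\sim\Phi(\cdot\mid a_t,y_t)$. Its loss is $\sum_t\ell(a_t,y_t)$. The booster knows the problem, but it has access to $\mathcal H$ only through weak learners.

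By convex separation, a fixed sequence admits a committee if and only if, for all cost vectors $c_t\in\mathbb R^k$, some $h\in\mathcal H$ satisfies
$$\sum_t c_{t,h(x_t)}\le\sum_t\max_{u\in K_{y_t}}c_t\cdot u .$$
The richness condition of Zhang et al. (2018) is thus the case $K_y=\{q: q_l\le\frac{1-\gamma}{k}\text{ for all }l\ne y\}$. The minimal condition of Mukherjee and Schapire (2013) is the *margin condition*
$$K_y=\{q: q_y\ge q_l+\gamma\text{ for all }l\ne y\}.\tag{1}$$
In *bandit classification*, outcomes and actions are labels in $[k]$, and both the loss and the signal equal $\mathbb I(a\neq y)$.

### 2.2 Information in a Single Vote

A *configuration* $J$ consists of a distribution $\lambda$ on outcomes and a point $q^y\in K_y$ for each $y$. Draw $y\sim\lambda$. Given $y$, independently draw a vote $v\sim q^y$ and a signal $\sigma\sim\Phi(\cdot\mid a,y)$. Define
$$\ell_a(J)=\mathbb E\,\ell(a,y),\qquad I_a(J)=I(v;\sigma).$$
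We identify $J$ with the joint law of $(y,v)$. Configurations then form a compact convex set, on which $\ell_a$ and $I_a$ are continuous. Our formula is
$$V(T,S)=\max_J\ \min_a\ \frac{\ell_a(J)}{1/T+I_a(J)/S},\tag{2}$$
where $S$ will measure the complexity of the weak learner.

A signal can say a great deal about $y$ and nothing about $v$. This is the source of the separations in Section 4.

## 3. ALGORITHMS

We give two boosters. OptVote attains (2) for every problem. GapVote is a simpler method for bandit classification that works with any no-regret weak learner. All proofs are in Appendix A.

### 3.1 Algorithm Template

Zhang et al. (2018) derive their weak learning guarantee from richness and agnostic online learnability of $\mathcal H$. We work directly with these two assumptions. A weak learner maps its past instances and cost vectors, together with $x_t$, to a distribution $p_t\in\Delta_k$, and predicts a fresh draw from $p_t$.

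**Algorithm 1.** Keep $N$ copies of the weak learner. In each round:

1. Collect their predictions on $x_t$, and let $f_t\in\Delta_k$ be the vector of vote frequencies.
2. Draw $a_t$ from a distribution determined by $f_t$, and observe $\sigma_t$.
3. Send the same cost vector $c_t$ to every copy, or leave all copies unchanged.

### 3.2 An Optimal Algorithm

#### 3.2.1 Weak Learners

**Definition 3.1.** A weak learner has *excess loss* $S$ if, for every sequence of instances and costs $c_t\in\mathbb R^k$ and every $h\in\mathcal H$,
$$-\sum_t\log\big(p_t\cdot e^{-c_t}\big)\le\sum_t c_{t,h(x_t)}+S.\tag{3}$$

Exponential weights over $\mathcal H$ satisfies (3) with $S=\log|\mathcal H|$, because the left side telescopes.

#### 3.2.2 OptVote Details

OptVote has parameters $\beta,\delta>0$. Put
$$G(\beta)=\max_J\min_a\{\ell_a(J)-\beta I_a(J)\},\qquad \xi=\frac ST,\qquad \tilde p_t=\frac{f_t+\xi\mathbf 1/k}{1+\xi}.$$
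In round $t$, it finds a distribution $\pi$ on actions and positive vectors $r^{a,\sigma}\in\Delta_k$ such that, for all $y$ and all $q\in K_y$,
$$\sum_a\pi_a\Big[\ell(a,y)+\beta\sum_\sigma\Phi(\sigma\mid a,y)\;q\cdot\log\frac{\tilde p_t}{r^{a,\sigma}}\Big]\le G(\beta)+\delta.\tag{4}$$
It draws $a_t\sim\pi$ and sends $c_t=\log(\tilde p_t/r^{a_t,\sigma_t})$. Appendix A.1 shows that (4) is a feasible convex program. Its size does not depend on $\mathcal H$.

#### 3.2.3 Loss Bound and Optimality

**Theorem 3.1 (Loss Bound of OptVote).** Suppose the weak learner has excess loss $S\in(0,T]$, and let $N=\lceil 2k\xi^{-2}\log(2k/\xi)\rceil$. The expected loss of OptVote is at most
$$4\beta S+T\,(G(\beta)+\delta).$$
For $\beta=V/S$ and $\delta=V/T$, where $V=V(T,S)$, this is at most $6V$.

If $V=0$, a configuration with uniform $\lambda$ shows that some action has zero loss on every outcome, and we simply play it.

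For the lower bound we give the booster much more power. A *query* is an arbitrary scoring function $F$. The oracle draws an independent uniform $U_h\in[0,1]$ for each $h\in\mathcal H$. It returns the entire hypothesis that minimizes $F(h,U_h)$, breaking ties by $U_h$.

One query implements exact empirical risk minimization for any loss. One query also implements a prediction of exponential weights, with $F$ equal to the cumulative cost plus $\log\log(1/U_h)$. The next theorem therefore covers boosters that give different costs to different copies, replay old examples, guess labels, or combine predictions in any way.

**Theorem 3.2 (Lower Bound).** Let $S\ge100\log^2(kT)$. For every boosting problem and every booster that makes at most $e^{S/4}$ queries, there are a class with $|\mathcal H|\le e^S$, a committee, and a fixed sequence of examples on which the expected loss is at least
$$V(T,S)/40-1/T.$$

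Let $M(T,S)$ be the minimax expected loss of such boosters over such classes. OptVote uses $NT\le(kT)^6\le e^{S/4}$ queries. Hence
$$\frac{V(T,S)}{40}-\frac1T\ \le\ M(T,S)\ \le\ 6\,V(T,S)\qquad\text{whenever }100\log^2(kT)\le S\le T.\tag{5}$$
The asymptotic error is determined exactly.

**Corollary 3.3 (Asymptotic Error).** If $T/S\to\infty$ with $S\ge100\log^2(kT)$, then $M(T,S)/T$ converges to
$$\varepsilon^*=\max\Big\{\min_a\ell_a(J)\ :\ I_a(J)=0\text{ for every }a\Big\}.$$

### 3.3 A Practical Algorithm

Consider bandit classification. Let $K_{-a}$ be the convex hull of $\bigcup_{b\ne a}K_b$. Using $\ell_1$ distances, define
$$d_{\rm pair}=\min_{a\ne b}\operatorname{dist}(K_a,K_b),\qquad d_{\rm rest}=\min_a\operatorname{dist}(K_a,K_{-a})\le d_{\rm pair}.$$

#### 3.3.1 GapVote Details

GapVote has parameters $0<\eta\le d_{\rm pair}/4$ and $\rho\in[0,1]$. At most one set $K_a$ is at distance less than $2\eta$ from $f_t$. If there is one, GapVote predicts $a$ with probability $1-\rho$ and a uniform label otherwise. If there is none, it predicts a uniform label.

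Let $C=K_{a_t}$ after a correct prediction and $C=K_{-a_t}$ after a mistake. If $\operatorname{dist}(f_t,C)\ge2\eta$, GapVote sends a separating vector $c_t\in[-1,1]^k$ with
$$c_t\cdot f_t\ge\max_{q\in C}c_t\cdot q+2\eta.$$
Otherwise it makes no update. The case $\rho=0$ is modeled on the algorithm of Beygelzimer et al. (2019) for strongly separable data.

#### 3.3.2 Mistake Bound of GapVote

**Theorem 3.4.** Suppose that $\sum_t c_t\cdot p_t\le\min_h\sum_t c_{t,h(x_t)}+R(n)$ for every sequence of $n$ costs in $[-1,1]^k$, where $R(n)=o(n)$. Let $n_0=\max\{n\ge0:R(n)\ge\eta n\}$ and $N\ge2\eta^{-2}(k+2\log T)$.

For $\rho>0$, GapVote makes at most $\rho T+k(n_0+1)/\rho$ expected mistakes. For $\rho=0$ and $4\eta\le d_{\rm rest}$, it makes at most $k(n_0+1)$.

## 4. RATES UNDER BANDIT FEEDBACK

We now evaluate $V=V(T,S)$ for $0<S\le T$. By (5), each evaluation gives both an algorithm and a matching lower bound.

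### 4.1 One Correct Label

**Theorem 4.1 (Trichotomy).** In bandit classification, with constants depending on the sets $K_y$:

1. If $d_{\rm pair}=0$, then $\varepsilon^*\ge1/2$.
2. If $d_{\rm pair}>0$ and $d_{\rm rest}=0$, then $V=\Theta(\sqrt{ST})$.
3. If $d_{\rm rest}>0$, then $V=\Theta(S)$.

GapVote attains the same dependence on $T$ with any no-regret weak learner. The richness condition of Zhang et al. (2018) has $d_{\rm rest}\ge2\gamma$ and belongs to case 3. The margin condition moves between cases 2 and 3.

**Theorem 4.2 (Critical Edge).** Let $k\ge3$ and $\gamma\in(0,1]$, and put
$$\gamma^*=\frac{k-2}{3k-2},\qquad D=\frac{kS}{\gamma\log(1+k\gamma)}.$$
For bandit classification under (1), with universal constants,
$$V=\begin{cases}\Theta\big(\min\{T,\sqrt{DT}\}\big)&\text{if }\gamma\le\gamma^*,\\[2pt] \Theta\big(\min\{T,\sqrt{DT},\,D+S/(\gamma-\gamma^*)^2\}\big)&\text{if }\gamma>\gamma^*.\end{cases}$$

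### 4.2 Several Correct Labels

In advertising, more than one item may earn a click. Let the outcome be a nonempty set $y\subseteq[k]$, and let both the loss and the signal be $\mathbb I(a\notin y)$. The margin condition becomes
$$K_y=\{q:q_a\ge q_b+\gamma\text{ for all }a\in y,\ b\notin y\}.\tag{6}$$
Outcomes with empty $K_y$ are omitted.

**Theorem 4.3 (Three Phases).** Let $k\ge3$. Put $\gamma^\circ=1/8$ for $k=4$, $\gamma^\circ=2/17$ for $k=5$, and $\gamma^\circ=1/9$ otherwise. Under (6), with constants depending on $k$ and $\gamma$:

1. If $\gamma<\gamma^\circ$, then $\varepsilon^*>0$, so $V=\Theta(T)$.
2. If $\gamma^\circ<\gamma\le\gamma^*$, then $V=\Theta(S^{1/3}T^{2/3})$.
3. If $\gamma>\gamma^*$, then $V=\Theta(S)$.

We do not evaluate (2) at the single point $\gamma=\gamma^\circ$. Table 1 summarizes the rates.

**Table 1: Optimal Mistake Bounds for Fixed $k\ge3$ and Margin $\gamma$**

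| Feedback | $\gamma<\gamma^\circ$ | $\gamma^\circ<\gamma\le\gamma^*$ | $\gamma>\gamma^*$ |
|---|---|---|---|
| Full information | $O(S)$ | $O(S)$ | $O(S)$ |
| Bandit, one correct label | $\Theta(\sqrt{ST})$ | $\Theta(\sqrt{ST})$ | $\Theta(S)$ |
| Bandit, several correct labels | $\Theta(T)$ | $\Theta(S^{1/3}T^{2/3})$ | $\Theta(S)$ |

The slow rates require both partial feedback and limited access to $\mathcal H$.

First suppose the signal is $y$. Let $a$ be a label with the largest mean vote. Every outcome for which $a$ is wrong has $q^y$ at distance at least $\gamma$ from the mean. Pinsker's inequality gives $I_a\ge\ell_a\gamma^2/2$, so $V\le2S/\gamma^2$.

Next suppose the feedback is bandit but $\mathcal H$ is known. By Hoeffding's inequality, on any fixed sequence some plurality vote of $m=O(\gamma^{-2}\log(kT))$ hypotheses is always correct. Follow the most popular prediction among all such votes not yet refuted. Each mistake refutes a $1/k$ fraction of them, so there are at most $kmS$ mistakes. Since $O(Se^S)$ random queries reveal the whole class with high probability, the exponential query limit in Theorem 3.2 cannot be removed.

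## APPENDIX A. DETAILED PROOFS

For a configuration, let $p=\sum_y\lambda_yq^y$ be the law of the vote. Let $J^{a,\sigma}$ be its posterior after action $a$ produces signal $\sigma$. For every positive $\mu\in\Delta_k$,
$$\mathbb E_\sigma\mathrm{KL}(J^{a,\sigma}\|\mu)=I_a+\mathrm{KL}(p\|\mu),\qquad I_a=\mathbb E_\sigma\mathrm{KL}(J^{a,\sigma}\|p).\tag{7}$$

### A.1 Proof of Theorem 3.1

**Feasibility of (4).** Use the positive variables $\pi_a$ and $w_{a,\sigma,l}=\pi_ar^{a,\sigma}_l$. They range over a convex set. The left side of (4) is convex in them, because $(s,w)\mapsto s\log(s/w)$ is convex.

Average the left side over $(y,q^y)$ drawn from $J$. The result is linear in $J$, and $J$ ranges over a compact convex set. Sion's minimax theorem therefore lets us exchange the infimum over $(\pi,w)$ with the maximum over $J$.

Fix $J$ and an action $a$. Let $\pi$ tend to the point mass at $a$, let $r^{a,\sigma}$ tend to $J^{a,\sigma}$, and set $r^{b,\sigma}=\tilde p_t$ for $b\ne a$. By (7), the average tends to
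$$\ell_a-\beta I_a-\beta\,\mathrm{KL}(p\|\tilde p_t).$$
Hence the minimax value is at most $G(\beta)$. Configurations concentrated on one outcome now give (4).

**Sampling error.** Let $Z_t=\log\max_l(p_{t,l}/\tilde p_{t,l})$. We always have $Z_t\le\log(2k/\xi)$.

The inequality $p_{t,l}\le(1+\xi)^2\tilde p_{t,l}$ can fail only if $f_{t,l}<p_{t,l}-s$, where $s=\xi(p_{t,l}/2+1/k)$. Since $s^2\ge2\xi^2p_{t,l}/k$, Chernoff's bound shows that this has conditional probability at most $e^{-N\xi^2/k}\le(\xi/2k)^2$. Thus
$$\mathbb EZ_t\le2\xi+k(\xi/2k)^2\log(2k/\xi)\le3\xi.$$

**Loss.** The definition of $c_t$ gives $\log(p_t\cdot e^{-c_t})\le Z_t$. Averaging (3) over $h\sim Q$ yields
$$-\mathbb E\sum_tc_t\cdot q(x_t)\le S+3\xi T=4S.$$
By (4), $\mathbb E[\ell(a_t,y_t)+\beta c_t\cdot q(x_t)]\le G(\beta)+\delta$. Summing over $t$ proves the first claim.

By (2), every $J$ has an action with $\ell_a\le V/T+VI_a/S$. Hence $G(V/S)\le V/T$, which proves the second claim. ∎

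### A.2 Proof of Theorem 3.2

Put $\theta=1/\log(kT)\le1$.

**Lemma A.1.** If $r,\mu\in\Delta_k$ and $\min_l\mu_l\ge1/(kT)$, then
$$\sum_lr_l(r_l/\mu_l)^\theta\le1+2e\theta\,\mathrm{KL}(r\|\mu).$$

*Proof.* On $[0,kT]$ we have
$$x^{1+\theta}-1-(1+\theta)(x-1)\le2e\theta\,(x\log x-x+1).$$
Indeed, both sides and their derivatives vanish at $x=1$, and the second derivatives satisfy $\theta(1+\theta)x^{\theta-1}\le2e\theta/x$. Substitute $x=r_l/\mu_l$ and average under $\mu$. ∎

Fix a configuration $J$ and let $V_J=\min_a\ell_a/(1/T+I_a/S)$. We construct a random instance. Let $x_t=t$, and draw the outcomes $y_t$ independently from $\lambda$.

**Step 1: the committee.** Take a circle of length one. For each round $t$, start at an independent uniform point and lay down consecutive half-open arcs of lengths $q^{y_t}_1,\dots,q^{y_t}_k$. Each nonempty arc contains its starting point. For a point $\omega$, let $g_\omega(t)$ be the label of the arc of round $t$ that contains $\omega$. For uniform $\omega$, the law of $g_\omega(t)$ is exactly $q^{y_t}$.

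For $j=(s,l)\in[T]\times[k]$, let $\omega_j$ be the starting point of arc $l$ of round $s$. Define $g_j(s)=l$, and $g_j(t)=g_{\omega_j}(t)$ for $t\ne s$. These $kT$ hypotheses have two properties.

- Every $g_\omega$ equals some $g_j$: move $\omega$ backward to the nearest starting point of a nonempty arc. Hence some distribution $Q$ on the $g_j$ has $q(t)=q^{y_t}\in K_{y_t}$ for all $t$.
- For fixed $j=(s,l)$ and given all outcomes, the votes $g_j(t)$, $t\ne s$, are independent with laws $q^{y_t}$. This follows by conditioning on $\omega_j$.

**Step 2: the decoys.** Let $\mu=(1-1/T)p+\mathbf 1/(kT)$, so that $\mathrm{KL}(p\|\mu)\le2/T$. A *decoy of type* $j=(s,l)$ takes the value $l$ at $s$, and independent values with law $\mu$ elsewhere.

Put $n+1=\lfloor e^S/(kT)\rfloor$. Let $\mathcal H$ consist of all the $g_j$ together with $n$ independent decoys of each type. Then $|\mathcal H|\le e^S$.

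**Step 3: a run without the committee.** Run the booster on the same outcomes and with the same randomness, but answer its queries from the decoys alone. From now on, $a_t$ and $\sigma_t$ refer to this run.

Let $\tau$ be the first $t$ with $\sum_{i\le t}I_{a_i}>S/40$, or $T$ if there is none. Both $a_t$ and the event $\{t\le\tau\}$ are determined before the signal of round $t$, and are jointly independent of $y_t$. Therefore
$$\mathbb E\sum_{t\le\tau}\ell(a_t,y_t)=\mathbb E\sum_{t\le\tau}\ell_{a_t}\ge V_J\,\mathbb E\Big[\frac\tau T+\frac1S\sum_{t\le\tau}I_{a_t}\Big]\ge\frac{V_J}{40}.\tag{8}$$

Let $E_j$ be the event that $g_j$, with its own oracle randomness, beats all decoys in some query made before $a_\tau$ is played. Outside $\bigcup_jE_j$, the real run plays the same actions through round $\tau$. It remains to bound $\mathbb P(E_j)$.

**Step 4: change of measure.** Fix $j=(s,l)$. The *transcript* consists of the decoys, their oracle randomness, the booster's coins, and the signals before round $\tau$.

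The likelihood of the transcript factorizes over the outcomes, so the outcomes remain independent given the transcript. By Step 1, the votes $g_j(t)$, $t\ne s$, are then conditionally independent with laws
$$r_t=J^{a_t,\sigma_t}\ \text{ for }t<\tau,\qquad r_t=p\ \text{ for }t\ge\tau.$$
Let $\mathbb P'$ be the law in which $g_j$ is replaced by one more independent decoy of type $j$. On the transcript, $g_j$ and its oracle randomness, the density of $\mathbb P$ with respect to $\mathbb P'$ is
$$L=\prod_{t\ne s}\frac{r_t(g_j(t))}{\mu(g_j(t))}.$$
Lemma A.1 gives $\mathbb EL^\theta\le\mathbb E\prod_{t=1}^T\big(1+2e\theta\,\mathrm{KL}(r_t\|\mu)\big)$.

The event $\{t<\tau\}$ is determined before $\sigma_t$. By (7), the conditional mean of $\mathrm{KL}(r_t\|\mu)$ is at most $b_t=I_{a_t}\mathbb I(t<\tau)+2/T$. Hence the partial products of
$$\big(1+2e\theta\,\mathrm{KL}(r_t\|\mu)\big)\exp(-2e\theta b_t)$$
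form a supermartingale. Since $\sum_tb_t\le S/40+2$ and $S\ge100$,
$$\mathbb EL^\theta\le\exp\big(2e\theta(S/40+2)\big)\le e^{\theta S/4}.$$
By Markov's inequality, $\mathbb P(L>e^{S/2})\le e^{-\theta S/4}\le(kT)^{-25}$.

**Step 5: symmetry.** Under $\mathbb P'$, consider the run whose oracle uses the decoys and the extra decoy. On $E_j$, this run returns the extra decoy at the first query that the extra decoy wins.

In this run the $n+1$ decoys of type $j$ are exchangeable, and at most $e^{S/4}$ hypotheses are ever returned. Thus $\mathbb P'(E_j)\le e^{S/4}/(n+1)$, and
$$\mathbb P(E_j)\le\mathbb P(L>e^{S/2})+e^{S/2}\,\mathbb P'(E_j)\le(kT)^{-25}+2kTe^{-S/4}\le3(kT)^{-24}.$$
A union bound gives $\mathbb P(\bigcup_jE_j)\le T^{-2}$. By (8), the real expected loss is at least $V_J/40-1/T$. Choose $J$ attaining (2), and fix a realization of the instance whose loss is at least the average. ∎

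### A.3 Proof of Corollary 3.3

Apply the preceding construction to a configuration attaining $\varepsilon^*$. Then $\tau=T$, so the left side of (8) is at least $\varepsilon^*T$. Hence $M\ge\varepsilon^*T-1/T$.

A configuration concentrated on one outcome has all $I_a=0$, so $G(\beta)\ge0$. Any maximizer $J_\beta$ in the definition of $G(\beta)$ therefore has $I_a(J_\beta)\le1/\beta$ for every $a$. Also $G(\beta)\le\min_a\ell_a(J_\beta)$. Compactness gives $\limsup_{\beta\to\infty}G(\beta)\le\varepsilon^*$. Apply Theorem 3.1 with $\beta=1/\delta=\sqrt{T/S}$. ∎

### A.4 Proof of Theorem 3.4

Hoeffding's inequality and a union bound over sign vectors give
$$\mathbb P(\|f_t-p_t\|_1>\eta)\le2^ke^{-N\eta^2/2}\le T^{-2}.$$
The set $C$ always contains $q(x_t)$. So, with probability at least $1-1/T$, every update satisfies $c_t\cdot(p_t-q(x_t))\ge\eta$. On this event, the regret bound averaged over $h\sim Q$ allows at most $n_0$ updates. The expected number of updates is thus at most $n_0+1$.

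Call round $t$ *good* if $\operatorname{dist}(f_t,K_{y_t})<2\eta$. In a good round, a mistake has probability at most $\rho$. In any other round, GapVote predicts $y_t$, and therefore updates, with probability at least $\rho/k$. This gives the first bound.

Now let $\rho=0$ and $4\eta\le d_{\rm rest}$. Good rounds have no mistakes. In any other round there are two possibilities.

- GapVote predicts uniformly, and updates with probability at least $1/k$.
- GapVote predicts some $a\ne y_t$ with $\operatorname{dist}(f_t,K_a)<2\eta$. Then $\operatorname{dist}(f_t,K_{-a})>2\eta$, and it updates.

This gives the second bound. ∎

### A.5 Proof of Theorem 4.1

Call $\ell_a/(1/T+I_a/S)$ the *price* of action $a$. It is at most $\min\{T\ell_a,S\ell_a/I_a\}$ and at least half of this. Write $I_{\max}=\max_bI_b$. The least price is at most $\min\{T\ell_a,S/I_{\max}\}$ for every $a$. Hence
$$\ell_a\le CI_{\max}\text{ for some }a\quad\Longrightarrow\quad\text{the least price is at most }\sqrt{CST}.\tag{9}$$
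Let $q^{-a}\in K_{-a}$ be the law of the vote given $y\ne a$. By (7) and Pinsker's inequality,
$$I_a\ge\lambda_a\mathrm{KL}(q^a\|p),\qquad I_a\ge\tfrac12\lambda_a\ell_a\|q^a-q^{-a}\|_1^2.\tag{10}$$

**Case 1.** Put mass $1/2$ on each of two labels whose sets intersect, and give them the same vote distribution. Every action has $I_a=0$ and $\ell_a\ge1/2$.

**Case 2.** Let $K_a$ be a set nearest to $p$. Every other $K_b$ is at distance at least $d_{\rm pair}/2$ from $p$, so $I_b\ge\lambda_bd_{\rm pair}^2/8$. Thus $\ell_a\le8kI_{\max}/d_{\rm pair}^2$, and (9) applies.

For the lower bound, choose a point of $K_a\cap K_{-a}$ and write it as $q^a=\sum_{b\ne a}w_bq^b$. Put $\lambda_a=1-\epsilon$ and $\lambda_b=\epsilon w_b$, where $\epsilon=\frac12\sqrt{S/T}$. Then $I_a=0$ and $\ell_a=\epsilon$. Every other action has $\ell_b\ge1/2$ and
$$I_b\le I(v;y)=\epsilon\sum_{c\ne a}w_c\mathrm{KL}(q^c\|p)\le\epsilon\log k.$$
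All prices are therefore $\Omega(\sqrt{ST})$.

**Case 3.** By (10), an action with $\lambda_a\ge1/k$ has price at most $2kS/d_{\rm rest}^2$. Conversely, uniform $\lambda$ gives $\ell_a\ge1/2$ and $I_a\le\log2$ for all $a$. ∎

### A.6 Proof of Theorem 4.2

All constants in this section are universal. Put
$$\kappa=\gamma\log(1+k\gamma),\qquad\zeta=\gamma-\gamma^*,\qquad\alpha=\frac{1+(k-1)\gamma}k.$$
Then $D=kS/\kappa$, $\gamma^2\le\kappa\le k$, and
$$\alpha-\frac{1-\gamma}2=\frac{3k-2}{2k}\,\zeta.\tag{11}$$
Write $\mathrm{KL}(q\|p)=\sum_l\varphi(q_l,p_l)$, where $\varphi(x,z)=x\log(x/z)-x+z$. With $d=|x-z|$,
$$\tfrac d2\log(1+d/z)\le\varphi(x,z)\le2d\log(1+d/z).\tag{12}$$
For $x\ge z$, this follows from $2u/(2+u)\le\log(1+u)\le u$. For $x<z$, it follows from $d^2/(2z)\le\varphi\le d^2/z$.

**Upper bound.** Let label $1$ maximize $p$, and take $b\ne1$ with $\lambda_b>0$. Since $q^b_b\ge q^b_1+\gamma$, either $q^b_b\ge p_b+\gamma/2$ or $q^b_1\le p_b-\gamma/2$. In the second case, $p_1\ge p_b$ gives $\varphi(q^b_1,p_1)\ge\varphi(p_b-\gamma/2,p_b)$. In both cases, (12) yields
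$$\mathrm{KL}(q^b\|p)\ge\frac\gamma4\log\Big(1+\frac\gamma{2p_b}\Big).$$
The function $\psi(x)=1/\log(1+\gamma/(2x))$, with $\psi(0)=0$, is concave. Indeed, $\psi''\le0$ reduces to $\log(1+u)\ge2u/(2+u)$. By (10) and Jensen's inequality,
$$\ell_1=\sum_{b\ne1}\lambda_b\le\frac{4I_{\max}}\gamma\sum_{b=1}^k\psi(p_b)\le\frac{4kI_{\max}}{\gamma\log(1+k\gamma/2)}\le\frac{8k}\kappa I_{\max}.\tag{13}$$
By (9), $V\le\sqrt{8DT}$. Also $V\le T$.

Suppose now that $\zeta>0$. The margin condition gives $q^1_1\ge\alpha$ and $q^{-1}_1\le(1-\gamma)/2$. By (11), $\|q^1-q^{-1}\|_1\ge2\zeta$. If $\ell_1\le1/2$, then (10) shows that action $1$ has price at most $S/\zeta^2$. Otherwise, (13) shows that some action has price at most $16D$.

**Lower bound.** We first record an estimate. Suppose that:

- $\lambda_b\le1/2$ and $\lambda_b=O(1/k)$;
- $p_l\ge1/(4k)$ for all $l$;
- at most two entries of $q^b-p$ are $O(\gamma)$, and the others are $O(\gamma/k)$.

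Then (12) gives $\mathrm{KL}(q^b\|p)=O(\kappa+\gamma^2)=O(\kappa)$. Moreover $q^{-b}-p=-\frac{\lambda_b}{1-\lambda_b}(q^b-p)$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(q^{-b}\|p)=O(\lambda_b^2k\gamma^2)$. Hence
$$I_b=O(\lambda_b\kappa).\tag{14}$$

*Configuration A.* Take uniform $\lambda$ and $q^y=u^y_\gamma$. Estimate (14) applies to every action, so $V=\Omega(\min\{T,D\})$. This suffices when $\zeta>0$ and $S/\zeta^2\le36D$. In particular it suffices for $\gamma>1/2$, where $\zeta\ge1/6$ and $D\ge S$.

*Configuration B.* Let $\gamma\le1/2$, $\epsilon\le1/2$, and $\alpha'=\min\{\alpha,(1-\gamma)/2\}$. Put $\lambda_1=1-\epsilon$ and $q^1=u^1_\gamma$. For $b\ne1$, put
$$\lambda_b=\frac\epsilon{k-1},\qquad q^b_1=\alpha',\qquad q^b_b=\alpha'+\gamma,\qquad q^b_l=\frac{1-2\alpha'-\gamma}{k-2}\quad(l\ne1,b).$$
The last entries lie in $[0,\alpha']$, so $q^b\in K_b$. Also $p\ge q^1/2\ge\mathbf 1/(4k)$. The vectors $q^1$ and $q^{-1}$ have first coordinates $\alpha$ and $\alpha'$, and each is constant on the remaining coordinates.

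- If $\zeta\le0$, then $q^{-1}=q^1=p$, so $I_1=0$. The entries of $q^b-p$ are $0$ at label $1$, $2\gamma$ at label $b$, and $-2\gamma/(k-2)$ elsewhere.
- If $\zeta>0$, then $1/7<\gamma\le1/2$, and (7) and (11) give
$$I_1\le\epsilon\,\mathrm{KL}(q^{-1}\|q^1)\le\epsilon\frac{(\alpha-\alpha')^2}{\alpha(1-\alpha)}=O(\epsilon\zeta^2).$$
For $l\ne1,b$, we have $|q^b_l-p_l|=p_l\le1/(k-1)=O(\gamma/k)$.

In both cases, (14) gives $I_b=O(\epsilon\kappa/k)$ for $b\ne1$. Also $\ell_b\ge1/2$ and $\ell_1=\epsilon$.

Choose $\epsilon=\frac12\min\{1,\sqrt{D/T}\}$. If $\zeta\le0$, every price is $\Omega(\min\{T,\sqrt{DT}\})$. If $\zeta>0$, every price is $\Omega(\min\{T,\sqrt{DT},S/\zeta^2\})$. Together with Configuration A, this proves the theorem. ∎

### A.7 Proof of Theorem 4.3

Constants may now depend on $k$ and $\gamma$. Write $q=q^y$ and $z_a=\mathbb I(a\in y)$, and define
$$\iota_a=\|\mathbb E[(q-p)z_a]\|_\infty=\|\mathbb E[(q-p)(1-z_a)]\|_\infty.$$
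Then $I_a=0$ if and only if $\iota_a=0$. By (7) and Pinsker's inequality,
$$\ell_aI_a\ge2\iota_a^2.\tag{15}$$

**Blocks.** Condition (6) gives, for any labels $a$ and $b$,
$$\gamma\,\mathbb P(z_a\ne z_b)\le\mathbb E[(q_a-q_b)(z_a-z_b)]\le|p_a-p_b|\,\mathbb P(z_a\ne z_b)+2\iota_a+2\iota_b.$$
Fix $\gamma'<\gamma$, and order the labels so that $p_1\ge\dots\ge p_k$. Cut them into blocks $B_1,\dots,B_m$ wherever consecutive values differ by more than $\gamma'$. Applying the last inequality to consecutive labels in a block yields
$$\mathbb P(z\text{ is not constant on }B_i)=O\big(\max_{a\in B_i}\iota_a\big).\tag{16}$$

**Upper bound for $\gamma>\gamma^*$.** Take $\gamma'\in(\gamma^*,\gamma)$. Let $n=|B_1|$ and $\iota=\max_{a\in B_1}\iota_a$. We claim that $\ell_1=O(\iota)$.

If $n=k$, the claim follows from (16), because $y$ is nonempty. Otherwise, every coordinate of $p$ outside $B_1$ is at most $p(B_1)/n-\gamma'$. Hence
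$$\frac{p(B_1)}n\ge\frac{1+(k-n)\gamma'}k\ge\frac{1-\gamma'}{n+1}.$$
The second inequality is immediate for $n=k-1$. For $n\le k-2$, it follows from $(n+1)(k-n)\ge2(k-1)$ and $\gamma'>\gamma^*$.

Whenever $z$ vanishes on $B_1$, some other label has mass at least $q(B_1)/n+\gamma$. Then $q(B_1)/n\le(1-\gamma)/(n+1)$.

Let $X=(p(B_1)-q(B_1))/n\in[-1,1]$. By (16), $X\ge(\gamma-\gamma')/k$ on the event $\{z_1=0\}$, except on a set of probability $O(\iota)$. On the other hand, $\mathbb E[X(1-z_1)]\le\iota_1$. This proves the claim.

Let $a\in B_1$ attain $\iota$. By (16), $\ell_a\le\ell_1+O(\iota)=O(\iota_a)$. By (15), $\ell_a=O(I_a)$, so the price of $a$ is $O(S)$. The uniform distribution on singletons gives the matching lower bound, as in Appendix A.5.

**Upper bound for $\gamma>\gamma^\circ$.** Take $\gamma'\in(\gamma^\circ,\gamma)$, and now let $\iota=\max_a\iota_a$. For $i\ge2$, let $b_i$ be the last label of $B_i$ and put $s_i=p_{b_i}$. Put $s_1=p_1$. We claim that
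$$\sum_{i\ge2}s_i\le s_1+\gamma'.\tag{17}$$
This is clear for $m\le2$. Suppose it fails for some $m\ge3$. We have $s_i\ge s_{i+1}+\gamma'$ and $\sum_is_i+(k-m)s_m\le1$.

- If $m=3$, then $s_3\ge2\gamma'$, so $1\ge9\gamma'$.
- If $m\ge5$, the gaps alone give $1\ge10\gamma'$.
- If $m=4$, then $s_3+s_4\ge2\gamma'$. With $k'=\min\{k,6\}$,
$$1\ge3\gamma'+3s_3+(k'-3)s_4=3\gamma'+\tfrac{k'}2(s_3+s_4)+\tfrac{6-k'}2(s_3-s_4)\ge\tfrac{k'+12}2\gamma'.$$

Each case contradicts $\gamma'>\gamma^\circ$, so (17) holds.

If $z_1=0$ and $z$ is constant on every block, then some $b_i$ is correct, so $\sum_{i\ge2}q_{b_i}\ge q_1+\gamma$. By (16) and (17), the bounded variable
$$X=\sum_{i\ge2}(q_{b_i}-p_{b_i})-(q_1-p_1)$$
is at least $\gamma-\gamma'$ on $\{z_1=0\}$, except on a set of probability $O(\iota)$. Since $\mathbb E[X(1-z_1)]\le k\iota$, we obtain $\ell_1=O(\iota)$. By (15), $\ell_1=O(\sqrt{I_{\max}})$. The least price is therefore
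$$O\big(\min\{T\sqrt{I_{\max}},\ S/I_{\max}\}\big)=O(S^{1/3}T^{2/3}).$$

**Lower bound for $\gamma\le\gamma^*$.** With probability $1/2$, use Configuration B on singleton outcomes, with $\epsilon=\frac12(S/T)^{1/3}$. With probability $1/2$, use the outcome $[k]$ with vote distribution $u^1_\gamma$.

Then $I_1=0$ and $\ell_1=\epsilon/2$. For $b\ne1$, both signals have probability at least $1/4$. Both posteriors are within $O(\epsilon)$ of the positive vector $p=u^1_\gamma$. Thus $\ell_b\ge1/4$ and $I_b=O(\epsilon^2)$. Every price is $\Omega(S^{1/3}T^{2/3})$.

**Lower bound for $\gamma<\gamma^\circ$.** Choose a vector $p$, sets $B_1,\dots,B_m$, and weights $w_2,\dots,w_m$ as follows.

| $k$ | $p$ | $B_1,\dots,B_m$ | $w_2,\dots,w_m$ |
|---|---|---|---|
| $4$ | $(7,5,3,1)/16$ | $\{1\},\{2\},\{3\},\{4\}$ | $(5,3,1)/9$ |
| $5$ | $(7,5,3,1,1)/17$ | $\{1\},\{2\},\{3\},\{4,5\}$ | $(10,6,3)/19$ |
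| other | $(4,3,2,0,\dots,0)/9$ | $\{1\},\{2\},\{3\}$ | $(3,2)/5$ |

For $i\ge2$, let $q^{B_i}$ be the distribution supported on $\{1\}\cup B_i$ whose entries on $B_i$ all exceed its first entry by $\gamma^\circ$. Then $q^{B_i}\in K_{B_i}$, and direct substitution gives $\sum_{i\ge2}w_iq^{B_i}=p$.

For a small $\epsilon>0$, give the outcome $B_i$ probability $\epsilon w_i$, for $2\le i\le m$. Put
$$\nu_i=\epsilon w_i(q^{B_i}-p),\qquad\nu_1=\nu_{m+1}=0,$$
so that $\sum_i\nu_i=0$. For $1\le i\le m$, give the outcome $C_i=B_1\cup\dots\cup B_i$ probability $(1-\epsilon)/m$ and vote distribution
$$q^{C_i}=p+\frac m{1-\epsilon}(\nu_{i+1}-\nu_i).$$
The vector $p$ satisfies the constraints of each $C_i$ with margin at least $\gamma^\circ>\gamma$. The perturbation has coordinate sum zero and vanishes outside the support of $p$. Hence $q^{C_i}\in K_{C_i}$ for small enough $\epsilon$.

The mean vote is $p$. For $a\in B_i$,
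$$\mathbb E[(q-p)z_a]=\nu_i+\sum_{j=i}^m(\nu_{j+1}-\nu_j)=0.$$
Labels outside all the $B_i$ are never correct, so their signals are constant. Thus $I_a=0$ for every action. Label $1$ is wrong with probability $\epsilon$, and every other label is wrong on the outcome $C_1$. Therefore
$$\varepsilon^*\ge\min\{\epsilon,(1-\epsilon)/m\}>0.\qquad∎$$
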